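# RaSE-$k$NN: A Phase Transition between Signals and Hubs in Random Subspace Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace ensemble (RaSE) screening keeps the best of $B_2$ random feature subsets and ranks variables by how often they are kept. Its nearest neighbor version compares subsets by leave-one-out error. We ask what this comparison selects. For independent Gaussian predictors, we show that signals compete with *hubs*, observations that are neighbors of a large part of the sample, and we find the sharp boundary between the two outcomes. With the default tuning and any polynomial dimension $p\ge n$, the hubs win: asymptotically no signal is selected, even in a linear model with one strong predictor. Pure two-way interactions require more subspaces than exhaustive search. We also show that the criterion concentrates uniformly over subspaces up to the sharp size $8.158\ldots\times\log n$. Finally, we prove that replacing distances by angles removes the competition and restores sure screening.

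*Keywords:* Variable screening; Random subspace method; Nearest neighbors; Hubness; Cross-validation; Phase transition

## 1 Introduction

When predictors far outnumber observations, it is common to discard most of them before fitting a model. Marginal screening (Fan and Lv, 2008) does this cheaply but overlooks variables that act only jointly. Building on Ho (1998) and Cannings and Samworth (2017), Tian and Feng (2021) proposed RaSE screening, which evaluates random subsets of at most $D$ predictors. They proved that $B_2\asymp(p/D)^d$ candidates per group suffice for signals detectable in sets of size $d$, provided the signals exceed the uniform error of the criterion. For nonlinear problems, one criterion they recommend is the leave-one-out error of $k$-nearest neighbors ($k$NN), with $k=5$ and $D=[\sqrt n]$. Later model-agnostic subspace methods include Huynh-Thu and Geurts (2021) and Liu and Zheng (2026), whose guarantees assume sufficiently accurate base learners. To our knowledge, it has not been determined when the $k$NN criterion succeeds.

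Two lines of work bear on this question. The first studies concentration of nearest neighbor cross-validation (for example, Azadkia, 2019). It uses worst-case bounds, going back to Stone (1977), on how many points can share a neighbor, and these grow exponentially with the dimension. The second studies hubs in high-dimensional neighbor graphs (Newman et al., 1983; Radovanović et al., 2010). Zhu and Chen (2023) showed that hubs weaken graph-based tests. Closest to our setting, Chen (2026) obtained the orders of shared-neighbor counts, and of the resulting test variances, for Gaussian data of dimension proportional to $\log n$. These works concern a given set of features. RaSE minimizes over many sets, and we find that the minimization seeks out exceptionally large hubs.

Our contributions are as follows. First, we determine the sharp subspace size up to which the $k$NN criterion concentrates uniformly. Second, we compute the leading term of the gain from a signal of any order, and the exponent of the gain from the best hub. Third, we deduce a sharp phase transition for screening. Finally, we give a repair that works with $B_2$ just above $(p/D)^d$.

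Section 2 describes the procedures, Section 3 states the results, and Section 4 works out examples. Section 5 discusses limitations. All proofs are in the appendix.

## 2 RaSE-$k$NN: Screening with a Nearest Neighbor Criterion

We observe independent copies $(\boldsymbol x_i,y_i)$, $i\le n$, of $(\boldsymbol x,y)\in\mathbb R^p\times\mathbb R$. The signal set $S^*$ is the smallest set given whose predictors $y$ is independent of the others. The number of neighbors $k$ is fixed.

### 2.1 Vanilla RaSE-$k$NN

For $S\subseteq\{1,\dots,p\}$, let $N_i(S)$ index the $k$ points $\boldsymbol x_{l,S}$, $l\ne i$, nearest to $\boldsymbol x_{i,S}$ in Euclidean distance. Put
$$
\mathrm{Cr}_n(S)=\frac1n\sum_{i=1}^n\Big(y_i-\frac1k\sum_{l\in N_i(S)}y_l\Big)^2,\qquad \mathrm{Cr}(S)=\mathrm E\,\mathrm{Cr}_n(S).
$$
A *candidate* is drawn by choosing a size uniformly from $\{1,\dots,D\}$ and then a uniform subset of that size. There are $B_1$ groups of $B_2$ independent candidates. The *winner* $S_{g*}$ of group $g$ is its first minimizer of $\mathrm{Cr}_n$. Variables are ranked by the selected proportions
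$$
\hat\eta_j=B_1^{-1}\sum_g\mathbf 1(j\in S_{g*}).
$$
The default tuning of Tian and Feng (2021) is $D=[\sqrt n]$, $B_2=20[p/D]$ and $B_1=200$.

### 2.2 Angular RaSE-$k$NN

The angular version takes as neighbors the $k$ points making the smallest angle with $\boldsymbol x_{i,S}$. It keeps Euclidean distance when $|S|=1$. Projecting onto a sphere is a known remedy for hubness (see Trosten et al., 2023). Our contribution is the screening guarantee.

### 2.3 Connections with hubness

Call $S$ *null* if $\boldsymbol x_S$ is independent of $y$, and *informative* otherwise. With $\sigma^2=\mathrm{Var}(y)$, every null set has
$$
\mathrm{Cr}(S)=R_0:=\sigma^2+\sigma^2/k.
$$
The second term is the variance of the prediction. A null subspace can reduce it if an observation whose response is near the mean enters many predictions. This happens when that observation has unusually small norm on $S$. We therefore track the in-degrees and the size of the largest hub,
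$$
\deg_l(S)=\#\{i:l\in N_i(S)\},\qquad H(S)=\max_l\deg_l(S).
$$

## 3 Theoretical Analysis

The criterion is unchanged by shifting $y$, so we take $\mathrm Ey=0$. We write $\|X\|_q$ for the $L^q$ norm and $a_+=\max(a,0)$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-c}$ for some $c>0$ and all large $n$. It holds *with overwhelming probability* (w.o.p.) if the bound is $1-\exp(-n^c)$.

**Assumption 1.** $\boldsymbol x\sim N(0,I_p)$. The set $S^*$ is nonempty, and neither it nor the law of $(\boldsymbol x_{S^*},y)$ depends on $n$. For some $C_1$, $\|y\|_q\le C_1q^{C_1}$ for all $q\ge1$. Finally, $y^2$ is not almost surely constant.

**Remark 1.** The moment condition allows polynomial regression functions with Gaussian noise. The last condition excludes only responses taking two values with equal probabilities.

### 3.1 Uniform concentration

The theory of Tian and Feng (2021) is stated in terms of the uniform error $\sup_{|S|\le D}|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|$. Let $\varphi=(1+\sqrt5)/2$ and
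$$
c^*=\frac{2}{\log\varphi-\varphi^{-3}}=8.158\ldots
$$

**Theorem 1 (Uniform concentration).** *Under Assumption 1:*

(i) *If $D\le c_0\log n$ with $c_0<c^*$, and $\log p=n^{o(1)}$, then for some $c>0$ the uniform error is at most $n^{-c}$ w.o.p.*

(ii) *If $D\ge c_0\log n$ with $c_0>c^*$, and $p/\log n\to\infty$, then for some $c>0$, with probability tending to one, there is a null $S$ with $|S|\le D$, $H(S)=(1-o(1))n$ and $\mathrm{Cr}_n(S)\le R_0-c$.*

**Remark 2.** Worst-case degree bounds cannot reach $c^*$. In dimension $m$, at least $(2/\sqrt3)^{(1+o(1))m}$ points can share a nearest neighbor (Wyner, 1965), so such bounds are vacuous beyond $6.96\log n$.

### 3.2 Sure screening property

For polynomial $D$, Theorem 1 rules out arguments based on a vanishing uniform error. We instead compare the candidates that are actually drawn.

**Definition 1 (Order).** The order $d$ is the smallest size of an informative set. For $|T|=d$, put $\chi_T=\prod_{j\in T}x_j$ and
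$$
\gamma_T=2\,\mathrm{Cov}(y,\chi_T)^2-\frac1k\Big(-\frac12\Big)^d\mathrm{Cov}(y^2,\chi_T^2).
$$

The first proposition gives the gain from signals.

**Proposition 1.** *Under Assumption 1, for fixed $0<c<C$ and uniformly over $n^c\le|S|\le n^C$,*
$$
\mathrm{Cr}(S)=R_0-\Big(\frac{4\log n}{3|S|}\Big)^{d/2}\Big\{\sum_{T\subseteq S\cap S^*,\,|T|=d}\gamma_T+o(1)\Big\}.
$$

The next two show that the chance gain of the best of $n^\beta$ candidates has exponent
$$
h(\beta)=\min\Big\{\frac14,\ \frac12\big(\sqrt3-\sqrt{1+\beta}\big)_+^2\Big\}.
$$
For $\beta\ge1/10$, the second term is strictly the smaller.

**Proposition 2.** *Under Assumption 1, for fixed $\beta\ge0$ and $\varepsilon,C>0$, there is $c>0$ such that, for large $n$ and all $1\le|S|\le n^C$,*
$$
\mathrm P\big(|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|>n^{-h(\beta)+\varepsilon}\big)\le n^{-\beta-c}.
$$

**Assumption 2.** $p=n^{\kappa+o(1)}$, $D=n^{\delta+o(1)}$ and $B_2=n^{b+o(1)}$, where $0<\delta<\kappa$ and $b>0$.

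**Proposition 3.** *Under Assumptions 1 and 2 with $b\ge1/10$, for every $\varepsilon>0$, w.h.p. the first group contains a null candidate with $\mathrm{Cr}_n(S)\le R_0-n^{-h(b)-\varepsilon}$.*

When a group contains informative candidates, the smallest has size about $n^\mu$, where
$$
\mu=\frac{d\kappa+\delta-b}{d+1}.
$$

**Theorem 2 (Phase transition).** *Suppose Assumptions 1 and 2 hold and $1/10\le b<d\kappa+\delta$.*

(i) *(Signal phase) Suppose $B_2(D/p)^d\to\infty$, some $\gamma_T$ is positive, and*
$$
\sqrt{d\mu}+\sqrt{1+b}<\sqrt3 .
$$
*Then $S_{1*}$ is informative with probability tending to one. If $|S^*|=d$, then for any $B_1$, $\hat\eta_j\to1$ in probability for all $j\in S^*$. In particular, the top $2D$ variables contain $S^*$ with probability tending to one.*

(ii) *(Hub phase) Suppose $b<2+d(\kappa-\delta)$ and*
$$
\sqrt{d\mu}+\sqrt{1+b}>\sqrt3 .
$$
*Then $S_{1*}\cap S^*=\emptyset$ w.h.p., and $\log H(S_{1*})/\log n\to1-h(b)$ in probability. If $B_1=n^{o(1)}$, then w.h.p. $\hat\eta_j=0$ for every $j\in S^*$.*

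**Remark 3.** The range $b<d\kappa+\delta$ extends to $B_2\approx Dp^d$, past the cost of listing all $d$-sets. Within this range, the condition $b<2+d(\kappa-\delta)$ is automatic if $(d+1)\delta\le2$. The theorem does not contradict the results of Tian and Feng (2021), since their detectability condition need not hold for this criterion.

For the angular version, a larger $B_2$ never does harm on the polynomial scale.

**Theorem 3 (Sure screening for angular RaSE-$k$NN).** *Suppose Assumptions 1 and 2 hold and $\mathrm{Cov}(y,\chi_T)\ne0$ for some $|T|=d$. If $B_2(D/p)^d\to\infty$ and $d\mu<1$, then the conclusions of Theorem 2(i) hold for the angular version.*

When $\delta<1/d$, the first condition on $B_2$ implies the second. The requirement is then essentially optimal, because no informative candidate is drawn when $B_2(D/p)^d\to0$.

## 4 Examples

The following are consequences of the theorems. Throughout, $B_1=n^{o(1)}$ and $e\sim N(0,1)$ is independent of $\boldsymbol x$.

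**Example 1 (Default tuning).** Let $D=[\sqrt n]$ and $\kappa\ge1$. Take either $B_2=20[p/D]$ or $B_2\asymp(p/D)^d$. Then $\mu\ge1/2$ and $b\ge1/2$, and $\sqrt{1/2}+\sqrt{3/2}>\sqrt3$. Hence, for *every* model satisfying Assumption 1, all signals receive selected proportion zero w.h.p.

**Example 2 (One linear signal).** Let $y=x_1+e$, $p=n$ and $D=[\sqrt n]$. Here $d=1$ and $\gamma_{\{1\}}=2+1/k$. At the default $b=1/2$, the signal gains $n^{-1/4+o(1)}$, while the winner has a hub of size about $n^{0.87}$ and gains about $n^{-0.13}$. The transition occurs at
$$
b=\tfrac12+\tfrac{2\sqrt2}{3}=1.4428\ldots
$$
The angular version needs only $B_2/\sqrt n\to\infty$.

**Example 3 (Pure interactions).** Let $y=\prod_{j\le d}\mathrm{sign}(x_j)+e$, so that $\gamma_{S^*}=2(2/\pi)^d$. Take $d\in\{2,3\}$, $\kappa\ge1$ and $\delta\le1/2$. For $d(\kappa-\delta)\le b<d\kappa+\delta$ we have $0<\mu\le\delta$, so
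$$
\big(\sqrt{d\mu}+\sqrt{1+b}\big)^2>d\mu+1+b=1+d\kappa+\delta-\mu\ge3 .
$$
The whole range lies in the hub phase. Vanilla RaSE-$k$NN therefore needs polynomially more subspaces than exhaustive search. The angular version, with $\delta$ just below $1/d$, needs only $p^d/n^{1-\varepsilon}$.

**Example 4 (More subspaces can hurt).** Let $y=x_1+e$, $\kappa=0.57$ and $\delta=0.45$. At $b=0.121$, $0.35$ and $0.9$, the quantity $\sqrt\mu+\sqrt{1+b}$ equals $1.729$, $1.741$ and $1.623$. Since $\sqrt3=1.732\ldots$, screening succeeds, fails, and succeeds again as $B_2$ grows.

## 5 Discussion

In large subspaces, minimizing nearest neighbor error is a search for hubs as well as for signals, and Theorem 2 determines which is found. Keeping $D$ below $c^*\log n$ preserves uniform concentration. Using angles allows polynomially large $D$.

The results are asymptotic, and we report no simulations. The size $\sqrt n$ passes $c^*\log n$ only near $n=4800$. The experiments of Tian and Feng (2021), with $n\le300$, lie well below this point.

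Several cases remain open: the boundary in Theorem 2, budgets outside its range, polynomially large $B_1$, growing $k$, and iterative RaSE. Our constants use independent Gaussian predictors, and we expect them to change with the kurtosis and covariance of the design.

## Appendix A: Proofs

For a given $S$, write $m=|S|$ and $Z_i=\boldsymbol x_{i,S}$. The size $m$ is at most a fixed power of $n$. Bounds hold for large $n$, uniformly in $S$. The constants $c,C>0$ may change between occurrences and may depend on the small parameter $\varepsilon$.

### A.1 Preliminary lemmas

We use four standard facts.

**(F1)** If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathrm P(X>2\mathrm EX+s)\le e^{-s}$ and $\mathrm P(X<\mathrm EX/2)\le e^{-\mathrm EX/8}$.

**(F2)** Let $F$ be a function of independent variables. Let $F^{(l)}$ be its value when the $l$-th is replaced by an independent copy, and put $V=\sum_l(F-F^{(l)})^2$. Then $\mathrm{Var}F\le\mathrm EV/2$ (Efron–Stein), and
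$$
\|F-\mathrm EF\|_q\le4\sqrt q\,\|\sqrt V\|_q\qquad(q\ge2),
$$
by Theorem 2 of Boucheron et al. (2005) and Jensen's inequality.

**(F3)** For independent standard normal $\xi_j$ and $a_j\ge0$, $\mathrm P\{\sum_ja_j(\xi_j^2-1)\le-2\|a\|\sqrt s\}\le e^{-s}$ (Laurent and Massart, 2000, Lemma 1).

**(F4)** Let $m\ge n^c$, $\ell=\sqrt{m\log n}$, $Z\sim N(0,I_m)$ and $\|x\|^2=(1+o(1))m$. For fixed $a>0$,
$$
\mathrm P(\|Z\|^2\le m-2a\ell)=n^{-a^2+o(1)},\qquad
\mathrm P(\|Z\|^2-2x^\top Z\le m-2a\ell)=n^{-a^2/3+o(1)}.
$$
If $G$ is the Gram matrix of $k+1$ independent copies of $Z$, and $\mathcal F$ is a nonempty closed set of symmetric matrices, then
$$
\mathrm P\{(G-mI)/\ell\in\mathcal F\}\le n^{-\inf_{\Xi\in\mathcal F}\|\Xi\|_F^2/4+o(1)}.
$$
These follow from the Gärtner–Ellis theorem at speed $\log n$ (Dembo and Zeitouni, 1998, Theorem 2.3.6), since the logarithmic moment generating functions are explicit and asymptotically quadratic.

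Candidates have all sizes from $1$ to $D$, so we need degree bounds valid in every dimension. They come from a hypercontractive-type inequality. For $t>0$, put $r=t/(1+t)$ and
$$
K_t(x,z)=(1+t)^{m/2}\exp\Big(-\frac t2\|z-x\|^2+\frac r2\|x\|^2\Big).
$$
As a function of $z$, this is the density of $N(rx,(1-r)I_m)$ with respect to $N(0,I_m)$. The symbols $\mathrm E_x$ and $\mathrm E_z$ denote standard Gaussian integrals.

**Lemma 1.** *If $q\ge2$ and $u=3/(q+2)$, then $\mathrm E_z[(\mathrm E_xK_t^u)^q]\le1$. For every $u\in(0,1)$,*
$$
\sup_z\mathrm E_xK_t^u=e^{um\psi_u(t)/2},\qquad \psi_u(t)=\log(1+t)-\frac1u\log\Big(1+\frac{ut^2}{1+t}\Big).
$$

*Proof.* Both claims factor over coordinates, so let $m=1$. With $\zeta=r(1-ur)\in(0,r)$, Gaussian integration gives
$$
\mathrm E_xK_t^u=(1-r)^{(1-u)/2}(1-\zeta)^{-1/2}\exp\Big\{-\frac{u\zeta z^2}{2(1-\zeta)}\Big\}.
$$
The maximum is at $z=0$, which gives the second claim.

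For the first, note that $qu-1=2(1-u)$. The $q$-th moment is therefore $e^{-\Phi(r)/2}$, where
$$
\Phi(r)=(q-1)\log(1-\zeta)+\log\{1+2(1-u)\zeta\}-q(1-u)\log(1-r).
$$
We have $\Phi(0)=0$ and
$$
\Phi'(r)=q(1-u)\Big[\frac1{1-r}-\frac{(1-2ur)(1+2\zeta)}{(1-\zeta)\{1+2(1-u)\zeta\}}\Big].
$$
Since $(1-2ur)(1+2\zeta)\le1+2\zeta-2ur\le1+2(1-u)\zeta$, the second fraction is at most $1/(1-\zeta)\le1/(1-r)$. Hence $\Phi\ge0$. ∎

**Lemma 2.** *For each small $\varepsilon>0$ there is a function $\lambda:\mathbb R^m\to[0,1]$ such that:*

(i) *w.o.p., $\deg_l\le n^\varepsilon+2n\lambda(Z_l)$ for all $l$;*

(ii) *$\|\lambda(Z_1)\|_q\le n^{-3/(q+2)+\varepsilon}$ for all $q\ge2$;*

(iii) *if $m\le c_0\log n$ with $c_0<c^*$, and $\varepsilon$ is small enough in terms of $c_0$, then $\sup\lambda\le n^{-c_1}$, where $c_1>0$ depends only on $c_0$.*

*Proof.* Fix $x$ with $\|x\|^2\le2m+3n$; all sample points satisfy this w.o.p. Under $z\sim N(rx,(1-r)I_m)$, the mean and variance of $\log K_t(x,z)$ are
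$$
L(t)=\tfrac12\big[r^2\|x\|^2-m\{r+\log(1-r)\}\big],\qquad v(t)=r^2(1-r)\|x\|^2+\tfrac12mr^2 .
$$
Direct calculation gives $0<tL'(t)=v(t)\le2L(t)$. Thus $L$ increases and $L(t)/t^2$ does not. Also $L(n^{-C})\le1$ for a suitable $C$, and $L(n^3)\ge\log n$. So a geometric grid $\mathcal T$ of $O(\log n)$ values, not depending on $x$, contains some $t=t(x)$ with
$$
(1-\varepsilon/2)\log n\le L(t)\le(1-\varepsilon/3)\log n.
$$
Take the smallest such $t$ and let $\mathcal B(x)=\{z:\log K_t(x,z)\ge L-2\sqrt L\}$, a ball centered at $x$. For the excluded $x$, let $\mathcal B(x)=\emptyset$.

On this ball $K_t\ge n^{1-\varepsilon}$. By Chebyshev's inequality, $|\log K_t-L|\le2\sqrt L$ has probability at least $1/2$ under $N(rx,(1-r)I_m)$. The standard Gaussian measure of the ball is therefore at least $\frac12e^{-L-2\sqrt L}\ge n^{-1+\varepsilon/4}$.

Define $\lambda(z)=\mathrm E_x\mathbf 1\{z\in\mathcal B(x)\}$. By (F1), w.o.p. each $\mathcal B(Z_i)$ contains $k$ other sample points, and hence the $k$ nearest. Given $Z_l$, the number of $i\ne l$ with $Z_l\in\mathcal B(Z_i)$ is binomial with parameters $n-1$ and $\lambda(Z_l)$. So (F1) gives (i).

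For every $u\in(0,1)$,
$$
\lambda(z)\le n^{-(1-\varepsilon)u}\sum_{t\in\mathcal T}\mathrm E_xK_t^u(x,z).\tag{A.1}
$$
Taking $u=3/(q+2)\le3/4$ and applying Lemma 1 gives (ii).

As $u\downarrow0$, $\psi_u$ decreases to $\psi_0(t)=\log(1+t)-t^2/(1+t)$. The maximum of $\psi_0$ is $2/c^*$, attained at $t=1/\varphi$. Since $\psi_{1/2}(t)\to-\infty$ as $t\to\infty$, Dini's theorem gives $\sup\psi_u\to2/c^*$. Fix $u$ with $c_0\sup\psi_u<2$. Then (A.1) and Lemma 1 give (iii). ∎

Now apply (F2) to $F=\mathrm{Cr}_n(S)$. Let $\deg_l'$ be the degree of observation $l$ after it is replaced, and put
$$
W^2=n^{-2}\sum_l(1+\deg_l+\deg_l')^2\le4n.
$$
The replacement changes only the $l$-th summand and the summands that use $l$ as a neighbor before or after. Hence $\sqrt V\le4Y^2W$, where $Y$ is the largest absolute value among the $2n$ original and replacement responses.

**Lemma 3.** *Suppose the observations are independent and their responses obey a moment bound as in Assumption 1. If $W\le w$ w.o.p. for a number $w\ge1/n$, then $|F-\mathrm EF|\le n^\varepsilon w$ w.o.p. The same holds for angular neighbors.*

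*Proof.* Take $q=n^c$ with $c$ small. Then $\|W\|_{2q}\le2w$. Also $\|Y\|_{4q}\le(2n)^{1/(4q)}C_1(4q)^{C_1}$, so $\sqrt q\|Y^2\|_{2q}\le n^{\varepsilon/2}$. By (F2) and Cauchy–Schwarz, $\|F-\mathrm EF\|_q\le32n^{\varepsilon/2}w$. Markov's inequality completes the proof. ∎

**Lemma 4.** *Let $\bar\lambda\ge n^{-1/4}$ and $\mathcal G=\{\max_l\lambda(Z_l)\le\bar\lambda\}$. If $\mathrm P(\mathcal G)\ge1/2$, then conditionally on $\mathcal G$, w.o.p. $|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|\le n^{3\varepsilon}\bar\lambda$.*

*Proof.* Given $\mathcal G$, the observations remain i.i.d., and their joint density relative to the original law is at most 2. So the moment bound persists, and Lemma 2(i) holds for the sample and for each of its $n$ resampled versions.

Lemma 2(ii) gives $\mathrm E\lambda^2\le n^{-3/2+2\varepsilon}$. Applying (F1) to $\lambda^2/\bar\lambda^2$ shows that w.o.p. $\sum_l\lambda(Z_l)^2\le Cn^{2\varepsilon}\bar\lambda^2$, and likewise for the replacement points. Thus $W\le Cn^\varepsilon\bar\lambda$ w.o.p. Lemma 3 bounds the deviation from $\mathrm E(F\mid\mathcal G)$ by $Cn^{2\varepsilon}\bar\lambda$.

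Without conditioning, $Y^4\le n^\varepsilon$ w.o.p., so Lemma 2 gives $\mathrm{Var}F\le8\mathrm E(Y^4W^2)\le Cn^{-1/2+3\varepsilon}$. Finally,
$$
|\mathrm E(F\mid\mathcal G)-\mathrm EF|\le\sqrt{2\mathrm{Var}F}\le Cn^{3\varepsilon/2}\bar\lambda.\qquad∎
$$

**Lemma 5.** *Let $S$ be null, and condition on observation $l$, with $|y_l|\le\sigma$. For each $\varepsilon>0$, w.h.p. and uniformly in the value of that observation,*
$$
\Big|\mathrm{Cr}_n(S)-R_0+(\sigma^2-y_l^2)\frac{\deg_l}{k^2n}\Big|\le n^{-1/4+\varepsilon}.
$$

*Proof.* Condition further on all $Z_i$. Every cross term contains an independent centered response, so $n\mathrm{Cr}_n(S)$ has conditional mean
$$
nR_0-(\sigma^2-y_l^2)(1+\deg_l/k^2).
$$
By Efron–Stein in the remaining responses, its conditional variance is at most $C\sum_{j\ne l}(1+\deg_j)^2$. Each $\deg_j$ exceeds by at most one the degree of $j$ in the sample without $l$, and that sample is unaffected by conditioning on observation $l$. By Lemma 2 with $q=2$, the variance bound has expectation at most $n^{3/2+o(1)}$. Chebyshev's inequality completes the proof. ∎

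By Assumption 1 we can fix $\sigma_0<\sigma$ with $\mathrm P(|y|\le\sigma_0)>0$.

### A.2 Proof of Theorem 1

For (i), take $c_1\le1/4$ in Lemma 2(iii) and $\varepsilon<c_1/6$. With $\bar\lambda=n^{-c_1}$, the event $\mathcal G$ is certain. Lemma 4 bounds each deviation by $n^{-c_1/2}$ w.o.p. There are only $\exp(n^{o(1)})$ subspaces, so a union bound applies.

For (ii), let $m=[c_0\log n]$ and fix $l$. Let $S$ consist of the $m$ indices $j\notin S^*$ with the smallest $|x_{lj}|$. Since $p/m\to\infty$, we have $\|Z_l\|^2=o_P(m)$. The other $Z_i$ are independent standard Gaussian vectors given observation $l$. For fixed $i\ne l$, both $\|Z_i\|^2$ and $\|Z_i-Z_l\|^2$ equal $(1+o_P(1))m$.

Take $t=1/\varphi$. Every $z$ with $\|z-Z_i\|\le\|Z_l-Z_i\|$ satisfies
$$
\log K_t(Z_i,z)\ge\tfrac m2\{\psi_0(t)-o_P(1)\}=\{c_0/c^*-o_P(1)\}\log n.
$$
Since $\mathrm E_zK_t=1$, the set of such $z$ has Gaussian measure $o_P(1/n)$. Thus $l$ is the nearest neighbor of $i$ with probability tending to one, and $\deg_l/n\to1$ in probability.

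On $\{|y_l|\le\sigma_0\}$, Lemma 5 gives $\mathrm{Cr}_n(S)\le R_0-(\sigma^2-\sigma_0^2)/(2k^2)$ with probability tending to one. The probability that none of $l=1,\dots,l_0$ has $|y_l|\le\sigma_0$ tends to zero as $l_0\to\infty$. ∎

### A.3 Proof of Proposition 1

Index the observations from $0$. Let $\mathcal E=\{N_0(S)=\{1,\dots,k\}\}$, so $\mathrm P(\mathcal E)\ge n^{-k}$. By exchangeability,
$$
\mathrm{Cr}(S)-R_0=\mathrm E(\Delta\mid\mathcal E),\qquad \Delta=\Big(y_0-\frac1k\sum_{a=1}^ky_a\Big)^2-R_0.
$$
Let $G$ be the Gram matrix of $Z_0,\dots,Z_k$. Let $U$ have columns $v_j=(x_{0j},\dots,x_{kj})^\top$ for $j\in S\cap S^*$, and put $\Psi(U)=\mathrm E(\Delta\mid Z_0,\dots,Z_k)$.

By rotation invariance, the probability of $\mathcal E$ given observations $0,\dots,k$ depends only on $G$. Hence
$$
\mathrm{Cr}(S)-R_0=\mathrm E\{\bar\Psi(G)\mid\mathcal E\},\qquad\bar\Psi(G)=\mathrm E\{\Psi(U)\mid G\}.\tag{A.2}
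$$
By the definition of $d$, $\Psi$ is orthogonal to every function of fewer than $d$ columns of $U$. Write $\ell=\sqrt{m\log n}$, $\Xi=(G-mI)/\ell$ and $\rho=\{4\log n/(3m)\}^{1/2}$.

*Step 1: the Gram matrix of a point and its neighbors.* Let $J$ have entries $J_{0a}=J_{a0}=1$ and $J_{aa}=-1$ for $1\le a\le k$, and zeros elsewhere. We claim that, given $\mathcal E$,
$$
\Xi\to(2/\sqrt3)J\quad\text{in probability}.\tag{A.3}
$$
By (F4) and (F1), with probability tending to one at least $k$ points satisfy $\|Z_i\|^2-2Z_0^\top Z_i\le m-2(\sqrt3-\varepsilon)\ell$. The $k$ nearest neighbors then do so too. So, given $\mathcal E$, with probability tending to one $\Xi$ lies in the convex set
$$
\{\Xi:\ \Xi_{aa}-2\Xi_{0a}\le-2(\sqrt3-\varepsilon),\ 1\le a\le k\}.
$$
Its point of least norm is $\Xi_\varepsilon=\frac23(\sqrt3-\varepsilon)J$. On this set,
$$
\tfrac14\|\Xi\|_F^2\ge k(1-\varepsilon/\sqrt3)^2+\tfrac14\|\Xi-\Xi_\varepsilon\|_F^2.
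$$
Apply (F4), divide by $\mathrm P(\mathcal E)$, and let $\varepsilon\downarrow0$ to obtain (A.3).

By Cauchy–Schwarz, the event $\|\Xi\|_F>C_2$ contributes at most $n^{k-C_2^2/8+o(1)}$ to (A.2). This is $o(\rho^d)$ for large $C_2$. We assume $\|\Xi\|_F\le C_2$ from now on.

*Step 2: expansion given $G$.* We use a density comparison in the manner of Diaconis et al. (1992). Put $A=UU^\top$ and $d'=|S\cap S^*|$. The matrix $G-A$ is Wishart with $m-d'$ degrees of freedom and is independent of $U$. So the density of $U$ given $G$, relative to the standard Gaussian law, is proportional to
$$
\Lambda(A)=\det(I-G^{-1}A)^\nu e^{\operatorname{tr}A/2}\,\mathbf 1(A\prec G),\qquad\nu=(m-d'-k-2)/2.
$$
Let $M=\frac12I-\nu G^{-1}=\ell\,\Xi/(2m)+O(\rho^2)$ and $\tau=\operatorname{tr}A$. For $A\prec G$ and $0\le s\le1$,
$$
f(s):=\log\Lambda(sA)=s\operatorname{tr}(MA)-\nu\sum_{i\ge2}\frac{s^i}{i}\operatorname{tr}\{(G^{-1}A)^i\}.
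$$
The traces in the sum are nonnegative. Hence $0\le\Lambda(A)\le e^{\operatorname{tr}(MA)}\le e^{\tau/8}$ everywhere.

When $\tau\le m^{1/4}$, uniformly in $s$ we have $f=o(1)$, $f'=\operatorname{tr}(MA)+o(\rho)\tau$, and
$$
f^{(i)}=O(m^{1-i}\tau^i)=o(\rho^i)\tau^i\qquad(2\le i\le d).
$$
Thus $(e^f)^{(d)}=\{\operatorname{tr}(MA)\}^d+o(\rho^d)\tau^d$. Taylor's theorem gives
$$
\Lambda(A)=Q(A)+\{\operatorname{tr}(MA)\}^d/d!+o(\rho^d)\tau^d,
$$
where $Q$ is a polynomial of degree less than $d$ with bounded coefficients. The region $\tau>m^{1/4}$ contributes $O(e^{-cm^{1/4}})$ to the Gaussian $L^2$ norm of each term. So the expansion holds in $L^2$ with error $o(\rho^d)$, and the normalizing constant of $\Lambda$ tends to one.

Since $A=\sum_jv_jv_j^\top$, each term of $Q(A)$ involves fewer than $d$ columns. So does each term of $\{\operatorname{tr}(MA)\}^d$ with a repeated column. These terms are orthogonal to $\Psi$. Therefore, with $M$ held fixed,
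$$
\bar\Psi(G)=\sum_{T\subseteq S\cap S^*,\,|T|=d}\mathrm E\Big[\Psi\prod_{j\in T}v_j^\top Mv_j\Big]+o(\rho^d).
$$
By (A.3), $M/\rho\to J/2$ in probability given $\mathcal E$. Bounded convergence in (A.2) yields
$$
\frac{\mathrm{Cr}(S)-R_0}{\rho^d}=\sum_T\mathrm E\Big[\Delta\prod_{j\in T}\sum_{a=1}^k\big(x_{0j}x_{aj}-\tfrac12x_{aj}^2\big)\Big]+o(1),\tag{A.4}
$$
where the observations on the right are independent.

*Step 3: the coefficient.* Write
$$
\Delta=(y_0^2-\sigma^2)+\frac1{k^2}\sum_a(y_a^2-\sigma^2)-\frac2k\sum_ay_0y_a+\frac1{k^2}\sum_{a\ne a'}y_ay_{a'},
$$
and expand the product in (A.4). A centered function of a response contributes only against monomials involving all $d$ coordinates of that observation.

- The terms $y_ay_{a'}$ vanish, since no monomial does this for two neighbors.
- The term $y_0^2-\sigma^2$ vanishes, since the required monomials are linear in the neighbors' coordinates.
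- Each $y_0y_a$ gives $\mathrm{Cov}(y,\chi_T)^2$.
- Each $y_a^2-\sigma^2$ gives $(-1/2)^d\mathrm{Cov}(y^2,\chi_T^2)$.

With their coefficients, these sum to $-\gamma_T$. ∎

### A.4 Proof of Proposition 2

If $\beta\ge2$, apply Lemma 4 with $\bar\lambda=1$. Otherwise put $\alpha=\sqrt{1+\beta}$ and $q=2\alpha/(\sqrt3-\alpha)\ge2$. Then
$$
q\Big\{\frac3{q+2}-\frac12(\sqrt3-\alpha)^2\Big\}=\alpha^2=1+\beta.
$$
Take $\bar\lambda=n^{-h(\beta)+2\varepsilon}$. Lemma 2(ii) and Markov's inequality give
$$
\mathrm P(\mathcal G^c)\le n\,\bar\lambda^{-q}\,\mathrm E\lambda^q\le n^{-\beta-q\varepsilon}.\tag{A.5}
$$
On $\mathcal G$, Lemma 4 bounds the deviation by $n^{-h(\beta)+5\varepsilon}$ w.o.p. Replace $\varepsilon$ by $\varepsilon/5$. ∎

### A.5 Proof of Proposition 3

Since $h(b)<1/4$, we can choose $0<\alpha<\min(\sqrt{1+b},\sqrt3)$ and $g>\sqrt3-\alpha$ with
$$
g^2/2<\min\{h(b)+\varepsilon,\ 1/4\}.
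$$
Call a candidate *eligible* if it avoids $S^*$ and has size $m\ge D/2$. For eligible $S$, with $\ell=\sqrt{m\log n}$, let
$$
\mathcal A_{l,S}=\{|y_l|\le\sigma_0,\ \|Z_l\|^2\le m-2\alpha\ell\}.
$$

*Step 1: a small norm creates a useful hub.* Condition on an observation $l$ satisfying $\mathcal A_{l,S}$. Let $\mathcal I$ be the set of $i\ne l$ with
$$
Z_i^\top Z_l\ge g\sqrt{\log n}\,\|Z_l\|,\qquad\big|\|Z_i\|^2-m\big|\le m^{2/3}.
$$
Its size is binomial with mean $n^{1-g^2/2+o(1)}$. For $i\in\mathcal I$, convexity of $s\mapsto s^2-2gs\sqrt{\log n}$ gives
$$
\|Z_l\|^2-2Z_i^\top Z_l\le m-2\{\alpha+g-o(1)\}\ell.
$$
By (F4), given $Z_i$, the probability that some other point is closer to $Z_i$ than $Z_l$ is at most $n^{1-(\alpha+g)^2/3+o(1)}\le n^{-c}$. Apply Markov's inequality to the number of such failures and (F1) to $|\mathcal I|$. This gives $\deg_l\ge n^{1-g^2/2-o(1)}$ w.h.p.

Since $g^2/2<1/4$, Lemma 5 now yields
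$$
\mathrm P\{\mathrm{Cr}_n(S)>R_0-n^{-h(b)-\varepsilon}\mid\mathcal A_{l,S}\}\le n^{-c}.\tag{A.6}
$$

*Step 2: some candidate has such an observation.* Two candidates share more than $D/24$ features with probability at most $2^D(D/p)^{D/24}$. So w.o.p. no two do, and at least $B_2/3$ candidates are eligible. Condition on such a list.

Let $X$ count the pairs $(l,S)$, with $S$ eligible, for which $\mathcal A_{l,S}$ occurs. By (F4), $\mathrm EX=n^{1+b-\alpha^2+o(1)}\ge n^c$.

For distinct eligible $S,S'$, apply (F3) to the weights $\mathbf 1_S/\sqrt{|S|}+\mathbf 1_{S'}/\sqrt{|S'|}$, whose squared norm is at most $13/6$. This gives $\mathrm P(\mathcal A_{l,S}\cap\mathcal A_{l,S'})\le n^{-24\alpha^2/13}$. Different observations are independent, so
$$
\frac{\mathrm{Var}X}{(\mathrm EX)^2}\le\frac1{\mathrm EX}+n^{-1+2\alpha^2/13+o(1)}\le n^{-c}.
$$
Thus $X>\mathrm EX/2$ w.h.p. By (A.6) and Markov's inequality, w.h.p. fewer than $\mathrm EX/2$ of these pairs have $\mathrm{Cr}_n(S)>R_0-n^{-h(b)-\varepsilon}$. Any remaining pair supplies the required candidate. ∎

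### A.6 Proof of Theorem 2

The displayed conditions in (i) and (ii) are equivalent to $d\mu/2<h(b)$ and $d\mu/2>h(b)$, respectively.

Fix a $d$-set $T\subseteq S^*$. A candidate has size $m$ and contains $T$ with probability at most $D^{-1}(m/p)^d$. When $m\to\infty$, this is also asymptotic to the probability that it has size $m$ and meets $S^*$ exactly in $T$.

*Part (i).* Take $T$ with $\gamma_T>0$ and put $m_0=\min(D,n^{\mu+\varepsilon})$. The number of candidates with $S\cap S^*=T$ and $m_0/2\le|S|\le m_0$ is binomial, with mean of order $B_2m_0^{d+1}/(Dp^d)\to\infty$. Choose the first such candidate; this choice does not depend on the data. By Proposition 1, and Proposition 2 with $\beta=0$, it satisfies w.h.p.
$$
\mathrm{Cr}_n(S)\le R_0-n^{-d(\mu+\varepsilon)/2}+n^{-1/4+\varepsilon}.
$$
By Proposition 2 with $\beta=b$, w.h.p. every null candidate has $\mathrm{Cr}_n\ge R_0-n^{-h(b)+\varepsilon}$. Since $d\mu/2<h(b)<1/4$, the winner is informative when $\varepsilon$ is small.

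If $|S^*|=d$, informative sets contain $S^*$, so $\mathrm E\hat\eta_j\to1$ for $j\in S^*$. Since $\sum_j\hat\eta_j\le D$, at most $2D$ proportions exceed $1/2$.

*Part (ii).* Fix a small $\varepsilon<\mu$. The expected number of informative candidates of size at most $n^{\mu-\varepsilon}$ is at most $n^{-(d+1)\varepsilon+o(1)}$, so w.h.p. there are none.

The expected total number of informative candidates is at most $n^{\beta+o(1)}$, where $\beta=\{b-d(\kappa-\delta)\}_+$. By Propositions 1 and 2, w.h.p. all of them satisfy
$$
\mathrm{Cr}_n(S)\ge R_0-n^{-d(\mu-\varepsilon)/2+o(1)}-n^{-h(\beta)+\varepsilon}.
$$
We have $h(\beta)>h(b)$, because $\beta<\min(b,2)$ and $h(b)<1/4$. Also $d\mu/2>h(b)$. For small $\varepsilon$, the candidate from Proposition 3 beats every informative one. So w.h.p. the winner is null.

A null set can still contain signals. Fix a nonempty null $T\subseteq S^*$ and $j\in T$. Let $\tilde S$ be the first minimizer among candidates avoiding $S^*\setminus T$, or $\emptyset$ if there are none. The columns outside $S^*\setminus T$ are i.i.d. and jointly independent of the responses. By symmetry,
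$$
\mathrm P(S_{1*}\cap S^*=T)\le\mathrm P(j\in\tilde S)\le\frac{D}{p-|S^*|}.
$$
Summing over $T$ proves that $S_{1*}\cap S^*=\emptyset$ w.h.p. A union bound over groups gives the claim about $\hat\eta_j$.

It remains to find the hub size. Lemma 2(i) and (A.5) show that w.h.p. every candidate has $H\le n^{1-h(b)+3\varepsilon}$; for $b\ge2$ this is trivial.

For the lower bound, (F1) gives $\sum_l\min\{\lambda(Z_l)^2,n^{-1/2}\}\le3n^{-1/2+2\varepsilon}$ w.o.p. In particular, at most $3n^{2\varepsilon}$ observations have $\lambda(Z_l)>n^{-1/4}$. Bound their degrees by $H$ and the others by Lemma 2(i). This gives
$$
\sum_l(1+\deg_l)^2\le Cn^{2\varepsilon}(n^{3/2}+H^2).
$$
For null $S$, apply Lemma 3 conditionally on the $Z_i$, resampling only the responses. Then w.o.p., simultaneously over null candidates,
$$
|\mathrm{Cr}_n(S)-R_0|\le Cn^{2\varepsilon}\{n^{-1/4}+H(S)/n\}.
$$
For the winner, the left side is at least $n^{-h(b)-\varepsilon}$ w.h.p. Since $h(b)<1/4$, we obtain $H(S_{1*})\ge n^{1-h(b)-4\varepsilon}$ for small $\varepsilon$. ∎

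### A.7 Proof of Theorem 3

For $m\ge2$, the directions $Z_i/\|Z_i\|$ are uniform on the sphere. Place a cap of measure $n^{\varepsilon-1}$ around each. By (F1), w.o.p. every cap contains between $k$ and $3n^\varepsilon$ other directions. Membership in each other's caps is symmetric, so all degrees are at most $3n^\varepsilon$. For $m=1$, they are at most $2k$. Lemma 3 therefore shows that w.o.p. every candidate satisfies
$$
|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|\le n^{-1/2+3\varepsilon}.\tag{A.7}
$$

Angular neighbors are rotation invariant, so the proof of Proposition 1 applies with a different limit in Step 1. For $m\ge n^c$, all norms are $(1+o(1))\sqrt m$ w.o.p. By the normal tail estimate, with probability tending to one at least $k$ points have cosine at least $(\sqrt2-\varepsilon)\sqrt{\log n/m}$ with $Z_0$. The convex constraint in Step 1 becomes $\Xi_{0a}\ge\sqrt2-2\varepsilon$ for $1\le a\le k$.

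As $\varepsilon\downarrow0$, its point of least norm tends to $\sqrt2J^\circ$, where $J^\circ$ is $J$ with zero diagonal. Since $\|\sqrt2J^\circ\|_F^2/4=k$, we get $\Xi\to\sqrt2J^\circ$ given $\mathcal E$. The terms $x_{aj}^2$ disappear from (A.4), leaving
$$
\mathrm{Cr}(S)=R_0-\Big(\frac{2\log n}{m}\Big)^{d/2}\Big\{2\sum_{T\subseteq S\cap S^*,\,|T|=d}\mathrm{Cov}(y,\chi_T)^2+o(1)\Big\}.
$$

Take $T$ with $\mathrm{Cov}(y,\chi_T)\ne0$ and put $m_0=\min(D,n^{\mu_++\varepsilon})$. As in Section A.6, with probability tending to one some candidate has $S\cap S^*=T$ and $m_0/2\le|S|\le m_0$. Its mean is at most $R_0-n^{-d(\mu_++\varepsilon)/2}$, while null candidates have mean $R_0$. Since $d\mu_+<1$, (A.7) shows that it beats every null candidate for small $\varepsilon$. The remaining conclusions follow as in Theorem 2(i). ∎
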